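\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]

\title{One Inequality for Consistency and Identification\\ in Data-Free Diffusion Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-free distillation trains a few-step student on states that the student itself produces, so its loss is not measured along the teacher's trajectories. \citet{fu} showed that, under coverage and integrability assumptions, vanishing loss still forces Wasserstein convergence to the teacher marginals, and that every global minimizer is the teacher average velocity. They obtain the first conclusion from an endpoint estimate and the second from a separate uniqueness argument. We derive both, under the same assumptions, from \textbf{one} elementary inequality. It bounds the student's worst prediction error over all start times on a teacher trajectory. Convergence is the case of small loss, and identification is the case of zero loss. The proof is self-contained and gives convergence uniformly in the start time.
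\end{abstract}

\section{Introduction}

Diffusion and flow models generate a sample by solving an ordinary differential equation, at the cost of many network evaluations. Consistency models and flow maps \citep{song,boffi24,geng} reduce this cost by learning to jump along the solutions. A common training signal is the residual of a differential identity that the exact jump satisfies.

Consistent Distribution Matching Distillation (CDMD), due to \citet{fu}, evaluates this residual on states generated by the student. Their main theorem (Theorem~3.1, stated in full as Theorem~A.1) justifies the choice in two ways. \emph{Consistency} says that the student's output laws approach the teacher's as the loss tends to zero. \emph{Identification} says that an exact minimizer recovers the teacher's whole average velocity field.

The original proof does the central work twice. For consistency, it integrates the residual along a teacher trajectory and keeps the error of the jump that starts at pure noise. That error does not determine the jumps from intermediate times, so identification needs a new argument, which solves a differential equation along each trajectory and determines its integration constant. Shorter endpoint estimates \citep{ruscio} leave this duplication in place. We therefore ask: \textit{is there a single estimate of which both conclusions are special cases?}

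There is, provided that we keep the start time free. As the student's input moves along a teacher trajectory, its prediction traces a curve. The curve begins at the correct answer, and its speed is the norm of the residual. Its length therefore bounds the errors at all start times at once.

This note makes three contributions:
\begin{enumerate}
\item We bound the worst-start error by the square root of the loss plus the contribution of one set of small training probability.
\item We read both parts of the theorem of \citet{fu} off this bound, at full strength and with no separate uniqueness argument.
\item We show by example that an endpoint error cannot serve the same purpose, and that the exceptional set cannot be omitted.
\end{enumerate}

\section{Background}\label{sec:background}

\paragraph{Teacher flow.}
We work in the setting of \citet{fu}. Time runs from noise at $1$ to data at $0$. Teacher trajectories in $\mathbb R^D$ solve $\dot x_t=v(x_t,t)$, and the teacher flow map satisfies $f(x_t,t,r)=x_r$ along them for $r\le t$. When $x_1$ has the prior law $p_1$, the law of $x_t=f(x_1,1,t)$ is written $p_t$. The average velocity is
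\begin{equation}\label{eq:u}
u(x,t,r):=\frac{x-f(x,t,r)}{t-r}\quad(r<t),
\qquad
u(x,t,t):=\lim_{s\uparrow t}u(x,t,s)=v(x,t).
\end{equation}
The existence and value of this limit are part of the setting \citep[Sec.~3.1 and App.~C.1]{fu}. They are automatic for continuous $v$.

\paragraph{Student and loss.}
A student field $u_\theta$ defines the jump $f_\theta(x,t,r):=x-(t-r)u_\theta(x,t,r)$. Along any teacher trajectory, the definitions give
\begin{equation}\label{eq:error}
f_\theta(x_t,t,r)-x_r=(t-r)\,(u-u_\theta)(x_t,t,r).
\end{equation}
The residual and the population CDMD loss are
\[
\Res_\theta:=u_\theta+(t-r)\bigl(\partial_tu_\theta+D_xu_\theta\,v\bigr)-v,
\qquad
\Loss(\theta):=\E_{\QQ_\theta}\|\Res_\theta\|^2,
\]
with $\Res_\theta:=u_\theta-v$ when $r=t$. Here $\QQ_\theta$ is the law of the training triple $(r,t,x)$, where $r\le t$. It may depend on $\theta$ in any way. We omit stop-gradients, which do not affect the value of the loss.

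\paragraph{Coverage and integrability.}
Fix a probability law $\nu$ on $[0,1)$. Draw $(r,x_1)\sim\nu\otimes p_1$, and then draw $t$ uniformly from $(r,1)$. The law of $(r,t,x_t)$ is the teacher measure
\[
\PP(\dd r,\dd t,\dd x)=\nu(\dd r)\,\frac{\one_{\{r<t<1\}}}{1-r}\,\dd t\,p_t(\dd x).
\]
It is \emph{contiguous} with respect to a sequence $(\QQ_n)$ if $\QQ_n(A_n)\to0$ implies $\PP(A_n)\to0$ for all measurable sets $A_n$ \citep{lecam}. Functions $G_n\ge0$ are \emph{uniformly integrable} under $\PP$ if $\sup_n\E_\PP[G_n\one_{\{G_n>M\}}]\to0$ as $M\to\infty$. Finally, $W_2^2(\mu,\mu')$ is the infimum of $\E\|X-X'\|^2$ over all couplings $X\sim\mu$, $X'\sim\mu'$.

\section{The Worst-Start Error Bound}

This section introduces the two objects in our inequality and states the result informally. The full statement and the entire proof are in Appendix~\ref{app:proofs}.

\subsection{One error for both conclusions}

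Fix a destination time $r$ and a teacher trajectory. For every start time $t$, the student predicts $f_\theta(x_t,t,r)$, and the correct answer is always $x_r$. We define the \emph{worst-start error} as
\[
\Err(\theta):=\E_{(r,x_1)\sim\nu\otimes p_1}\Bigl[\,\sup_{r<t\le1}\|f_\theta(x_t,t,r)-x_r\|^2\Bigr].
\]
Taking $t=1$ shows that $\Err(\theta)$ dominates the averaged squared Wasserstein error. By \eqref{eq:error}, $\Err(\theta)=0$ forces $u_\theta=u$ along almost every trajectory. So this is the only quantity we need to estimate.

\subsection{One exceptional set for both coverage assumptions}

The loss is an average under $\QQ_\theta$, whereas $\Err(\theta)$ is an average over teacher trajectories. The coverage assumptions relate the two only through sets of small or zero probability. For a student of finite loss, we therefore single out one such set, with a threshold tied to the loss:
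\[
\delta_\theta:=\sqrt{\Loss(\theta)},
\qquad
B_\theta:=\bigl\{(r,t,x):\|\Res_\theta(x,t,r)\|^2>\delta_\theta\bigr\}.
\]
Our inequality, which needs only regularity, is
\begin{equation}\label{eq:main}
\boxed{\;\Err(\theta)\le\delta_\theta+\E_\PP\bigl[\|\Res_\theta\|^2\one_{B_\theta}\bigr],
\qquad\text{where}\quad \QQ_\theta(B_\theta)\le\delta_\theta.\;}
\end{equation}
When the loss tends to zero, contiguity and uniform integrability send the last expectation to zero. When the loss equals zero, absolute continuity makes it zero. These are the two parts of the theorem.

\begin{theorem}[Consistency and identification, informal]
Under the assumptions of \citet{fu}, restated in Appendix~\ref{app:proofs}:
\begin{itemize}
\item[(a)] If $\Loss(\theta_n)\to0$, then $\Err(\theta_n)\to0$. In particular, the squared $W_2$ distance between the student's output at time $r$ and $p_r$ tends to zero on average over $r\sim\nu$.
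\item[(b)] If some student represents $u$, then the least loss is zero. Each global minimizer then has zero worst-start error and agrees with $u$ at almost all of its training states.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

The following examples explain the form of \eqref{eq:main}. The proof does not use them.

\paragraph{Setup.}
Let $D=1$, $v=0$ and $p_1=\mathcal N(0,1)$, and let $\nu$ be the point mass at $0$. Then $x_t=x_1$ and $u=0$. For a continuous function $g$ on $[0,1]$, take the student $u_g(x,t,r)=(t-r)^{-1}\int_r^tg$, with value $g(t)$ when $r=t$. Its residual is $g(t)$, and $f_g(x,t,0)=x-\int_0^tg$. Hence
\[
W_2^2=\Bigl(\int_0^1g\Bigr)^2,
\qquad
\Err=\max_{0\le t\le1}\Bigl(\int_0^tg\Bigr)^2 .
\]

\paragraph{The endpoint error does not identify the field.}
For $g(t)=\cos2\pi t$, the student's jump from $1$ to $0$ is exactly the teacher's. Yet $u_g(x,t,0)=\sin(2\pi t)/(2\pi t)$ is nonzero $\PP$-almost surely. Thus part~(b) cannot be deduced from a vanishing endpoint error. The worst-start error, $1/(4\pi^2)$, detects the discrepancy.

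\paragraph{The exceptional set is needed.}
For $n\ge2$, let $g_n\ge0$ be continuous, supported in $[0,1/n]$, and of integral $1$. In place of the CDMD sampler, let $\QQ_n$ be $\PP$ conditioned on $t>1/n$. Every loss is zero, while $W_2^2=\Err=1$. Contiguity holds because $\PP(A)\le1/n+\QQ_n(A)$, so contiguity alone does not suffice. The constant sequence $(g_2,\QQ_2)$ shows that uniform integrability alone does not suffice either.

\section{Related work}

\paragraph{Endpoint bounds.}
Accumulating consistency errors along a trajectory from an exact boundary value goes back at least to \citet[Theorem~1]{song}. The differential identity we use is the Eulerian equation of \citet{boffi24}, equivalently the MeanFlow identity of \citet{geng}. With the residual averaged over the reference probability path, \citet[Proposition~3.10]{boffi24} and \citet[Theorem~1]{rapakoulias} bound the squared Wasserstein error by $e$ times the loss. \citet{fu} and \citet[Eq.~(25)]{ruscio} obtain constant one. Our estimate \eqref{eq:length} is this same integration, with the start time kept free.

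\paragraph{Identification and coverage.}
\citet{boffi24,boffi25} prove uniqueness of the minimizer separately from their Wasserstein bounds. \citet{li} pass from zero loss to vanishing residuals through continuity and full support. \citet{wang}, using an integration by parts that they credit to \citet{nath}, control endpoint and time-averaged errors together when training states come from the data interpolant. The hypotheses treated here, and the idea of combining Markov's inequality with contiguity and uniform integrability, are due to \citet{fu}. The truncation in our part~(a) is the usual one from Vitali's convergence theorem.

\section{Conclusion}

Consistency and identification for CDMD are the small-loss and zero-loss cases of one inequality. Two choices make this possible: the error is maximized over start times, and the residual is thresholded at the square root of the loss. One integration along teacher trajectories then proves the whole theorem.

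\appendix

\section{Proofs}\label{app:proofs}

The following is Theorem~A.1 of \citet{fu}, with the conclusions about $\Err$ added.

\begin{theorem}[Consistency and identification]\label{thm:full}
In the setting of Section~\ref{sec:background}, suppose that the regularity conditions below hold.
\begin{itemize}
\item[(a)] Let $(\theta_n)$ be admissible parameters such that $\PP$ is contiguous with respect to $(\QQ_{\theta_n})$ and the functions $\|\Res_{\theta_n}\|^2$ are uniformly integrable under $\PP$. If $\Loss(\theta_n)\to0$, then
\[
\int_{[0,1)}W_2^2\bigl((f_{\theta_n}(\cdot,1,r))_\#p_1,\;p_r\bigr)\,\nu(\dd r)\;\le\;\Err(\theta_n)\;\longrightarrow\;0 .
\]
\item[(b)] Let some admissible $\theta^*$ represent $u$, as a differentiable field, on the sampled part of the teacher flow. Then the minimum of $\Loss$ is zero. Every global minimizer $\bar\theta$ with $\PP\ll\QQ_{\bar\theta}$ and $\QQ_{\bar\theta}|_{\{r<t\}}\ll\PP$ has $\Err(\bar\theta)=0$, and its field is almost surely determined:
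\[
u_{\bar\theta}=u\qquad\QQ_{\bar\theta}\text{-almost surely.}
\]
\end{itemize}
\end{theorem}

\paragraph{Regularity.}
These conditions are those of \citet{fu}. The teacher flow and the fields are jointly measurable. For $p_1$-almost every $x_1$, the path $t\mapsto x_t$ is absolutely continuous on $[0,1]$, with $\dot x_t=v(x_t,t)$ for almost every $t$. Each admissible $u_\theta(\cdot,\cdot,r)$ is $C^1$ on $\{t>r\}$. For $\nu\otimes p_1$-almost every $(r,x_1)$, the function $t\mapsto(t-r)u_\theta(x_t,t,r)$, given the value $0$ at $t=r$, is absolutely continuous on $[r,1]$. They also assume finite second moments for $p_r$, which we do not use.

\paragraph{Representation.}
We use only the following consequence of the hypothesis on $\theta^*$. At $\QQ_{\theta^*}$-almost every $(r,t,x)$ we have $u_{\theta^*}=u$ and, if $r<t$,
\begin{equation}\label{eq:rep}
(u_{\theta^*}-u)\bigl(f(x,t,s),s,r\bigr)=o(t-s)\qquad\text{as }s\uparrow t.
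\end{equation}
This holds whether the two fields agree near the point, along the trajectory through it, or only in value and first derivative at the point. The original proof takes $\Res_{\theta^*}=0$ almost surely as part of the hypothesis. On that reading, the first paragraph of (b) below can be skipped.

\begin{proof}
We first prove \eqref{eq:main} for an admissible $\theta$ of finite loss. For $r<t$, the product rule gives
\begin{equation}\label{eq:euler}
\partial_tf_\theta+D_xf_\theta\,v
=-u_\theta-(t-r)\partial_tu_\theta+v-(t-r)D_xu_\theta\,v
=-\Res_\theta .
\end{equation}
For almost every $(r,x_1)$, regularity makes the curve $t\mapsto f_\theta(x_t,t,r)$ absolutely continuous on $[r,1]$, with initial point $x_r$. By \eqref{eq:euler} and the chain rule, its speed is $\|\Res_\theta(x_t,t,r)\|$ almost everywhere. Its distance from its initial point is at most its length, so
\begin{equation}\label{eq:length}
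\sup_{r<t\le1}\|f_\theta(x_t,t,r)-x_r\|^2
\le\Bigl(\int_r^1\|\Res_\theta(x_t,t,r)\|\,\dd t\Bigr)^2
\le\frac1{1-r}\int_r^1\|\Res_\theta(x_t,t,r)\|^2\,\dd t ,
\end{equation}
where the last step uses Cauchy--Schwarz and $1-r\le1$. The supremum is measurable, since by continuity it may be taken over rational $t$. Taking expectations and using Tonelli's theorem, we obtain
\[
\Err(\theta)\le\E_\PP\|\Res_\theta\|^2\le\delta_\theta+\E_\PP\bigl[\|\Res_\theta\|^2\one_{B_\theta}\bigr].
\]
If $\delta_\theta>0$, Markov's inequality gives $\QQ_\theta(B_\theta)\le\Loss(\theta)/\delta_\theta=\delta_\theta$. If $\delta_\theta=0$, then $\Res_\theta=0$ holds $\QQ_\theta$-almost surely, so $\QQ_\theta(B_\theta)=0$. This proves \eqref{eq:main}.

\begin{itemize}
\item[(a)] Discard the finitely many terms of infinite loss, and write $G_n=\|\Res_{\theta_n}\|^2$ and $B_n=B_{\theta_n}$. Since $\QQ_{\theta_n}(B_n)\le\delta_{\theta_n}\to0$, contiguity gives $\PP(B_n)\to0$. For every $M>0$, \eqref{eq:main} yields
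\[
\Err(\theta_n)\le\delta_{\theta_n}+M\,\PP(B_n)+\sup_k\E_\PP\bigl[G_k\one_{\{G_k>M\}}\bigr].
\]
Letting $n\to\infty$ and then $M\to\infty$ gives $\Err(\theta_n)\to0$, by uniform integrability. For each $r$, the pair $(f_{\theta_n}(x_1,1,r),x_r)$ couples the two laws in the statement. Hence the Wasserstein integral is at most $\Err(\theta_n)$.

\item[(b)] Take a triple $(r,t,x)$ at which the representation property holds. If $r=t$, then $\Res_{\theta^*}=u-v=0$ there. If $r<t$, put $x_s=f(x,t,s)$, whose left derivative at $s=t$ is $v(x,t)$ by \eqref{eq:u}. The left derivative of $s\mapsto f_{\theta^*}(x_s,s,r)$ at $t$ equals $-\Res_{\theta^*}(x,t,r)$ by \eqref{eq:euler}, and it equals zero by \eqref{eq:error} and \eqref{eq:rep}. Thus $\Loss(\theta^*)=0$, which is the minimum.

A global minimizer $\bar\theta$ therefore has $\delta_{\bar\theta}=0$. The set $B_{\bar\theta}$ is then $\QQ_{\bar\theta}$-null, hence $\PP$-null, and \eqref{eq:main} reads $\Err(\bar\theta)=0$. By \eqref{eq:error}, $u_{\bar\theta}=u$ holds $\PP$-almost surely, hence $\QQ_{\bar\theta}$-almost surely on $\{r<t\}$. On $\{r=t\}$ we have $u_{\bar\theta}-u=\Res_{\bar\theta}$, which vanishes outside the null set $B_{\bar\theta}$.\qedhere
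\end{itemize}
\end{proof}

\section{Relationship with Prior Proofs}

The only earlier proof of the full theorem that we know is the original one. Its part~(a) can be shortened by substituting a direct endpoint bound, such as that of \citet{ruscio}. Table~\ref{tab:compare} therefore includes that variant as well. The variant still needs the second argument for part~(b), for the reason shown in Section~\ref{sec:examples}.

\begin{table}[h]
\centering
\caption{Steps used to prove both parts of the theorem.}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Step & \citet{fu} & With direct endpoint bound & This note\\
\midrule
Integrations along teacher trajectories & 2 & 2 & 1\\
Applications of Tonelli's theorem & 2 & 2 & 1\\
Free thresholds sent to a limit & 2 & 2 & 1\\
Separate uniqueness argument & yes & yes & no\\
Differential equation for $u_\theta-u$ & yes & no & no\\
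Zero loss of $\theta^*$ & assumed & assumed & derived\\
\bottomrule
\end{tabular}
\end{table}

One could also try to unify the two parts through an energy identity of the kind used by \citet{wang}. With $\Delta=(u_\theta-u)(x_t,t,r)$, such an identity reads
\[
2\langle\Delta,\Res_\theta\rangle=\|\Delta\|^2+\frac{\dd}{\dd t}\bigl[(t-r)\|\Delta\|^2\bigr].
\]
To use it here, one must absorb the inner product and control the boundary term $(t-r)\|\Delta\|^2$ as $t\downarrow r$. The regularity conditions give only $(t-r)\|\Delta\|\to0$, so that term requires a further estimate. The length bound \eqref{eq:length} needs neither step.

\section{Limitations}

The original proof is already elementary, and every tool used here is classical. The simplification lies in the choice of the quantity to estimate, which makes the second argument unnecessary. Like the original theorem, ours assumes coverage and uniform integrability, and we do not verify them for a trained network. It concerns values of the population loss and does not show that stop-gradient training drives that loss to zero.

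\end{document}
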